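# EMPIRICAL LEARNING UNDER BOUNDED NOISE: ONE ALGORITHM, EXACTLY MINIMAX ON EVERY LOCAL SMOOTHNESS CLASS

Claude

*Autonomous unpublished manuscript*

A learner who is told how smooth the unknown function is, and how large the noise is, should be able to beat one who is told nothing. We show that for bounded noise and the $L^\infty$ error this advantage vanishes as the data accumulate, even in the leading constant. Our starting point is the convergence theorem for the *Wave-Net*, which needs the noise bound in order to reach a prescribed accuracy and gives no sample size. We keep its threshold-driven structural adaptation, estimate the threshold from the data, and add a repair step that copies well-determined pieces of the model into the places that the data leave undetermined. The resulting algorithm converges uniformly for every continuous function, with an explicit finite-sample bound. Its worst-case error is asymptotically equal to the minimax error on all local smoothness classes at once, up to the approximation order of its basis. These include Hölder balls and balls of wavelet coefficients, in any dimension and up to the boundary of the input space.

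## I. Introduction

An empirical model used for prediction or control is often only as good as its largest error. When the measurement noise is bounded, it is natural to fit such a model by minimizing the largest residual, and to enlarge it only when that residual is more than the noise can explain.

Koulouris, Bakshi, and Stephanopoulos (1995) built the *Wave-Net* learning algorithm on this principle. Their Theorems 1 and 2 concern a ladder of finite-dimensional spaces, a noise bound $\delta$, and a threshold $\varepsilon>\delta$. They assert that adaptation ends in the first space containing a model of accuracy $\varepsilon-\delta$, and that the fitted model eventually has this accuracy. The user must know $\delta$ to prescribe the accuracy, and the amount of data required is left open.

Much has since been learned about rates. Yi and Neykov (2024) bounded the error of the $L^\infty$ fit in linear models, and Maran and Szepesvári (2026) studied uniform errors under misspecification. For smooth functions, Müller and Wefelmeyer (2010) analyzed local midranges, and Meister and Reiss (2013) identified the Poisson limit of the problem. Suppose the function has smoothness $s$ in $k$ variables and the noise has mass of order $\tau^\alpha$ within $\tau$ of its endpoints. Then $n$ data give uniform error of order $(\log n/n)^{s/(\alpha s+k)}$; see Drees *et al.* (2019) for $k=1$, Selk *et al.* (2022) for the multivariate one-sided model, and Huang *et al.* (2023) for Lipschitz interpolation. The closest work on adaptation is that of Jirak *et al.* (2014), who attain optimal rates for one-sided noise in one variable without knowing $s$ or $\alpha$. These error bounds determine the order of magnitude but not the best constant.

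For Gaussian noise, exact $L^\infty$ constants were found by Korostelev (1993) and Donoho (1994), with estimators designed for one given class. In that setting, ignorance of the smoothness forces a loss of efficiency (Lepski, 1992; Tsybakov, 1998).

This study has two aims: (1) to obtain the conclusions of the Wave-Net theorems without knowledge of $\delta$ and with a finite-sample guarantee, and (2) to show that under bounded noise adaptation entails no loss of efficiency. The second is the main result. A single algorithm matches, with ratio tending to one, the best learner who knows the smoothness, the norm in which it is measured, the radius of the class, the input distribution, and the noise parameters. We know of no earlier result of this kind for bounded noise and the $L^\infty$ error, even for Hölder balls in one variable.

Several ingredients are borrowed. The final selection rule is that of Lepski (1990). Predicting by the midpoint of all unrefuted values is standard in set membership identification (Milanese and Novara, 2004). Reusing patches of the signal itself comes from image processing (Efros and Leung, 1999; Buades *et al.*, 2005). Lemma 1 is a two-sided form of an argument in Jirak *et al.* (2014), and the lower bound follows the many-bump scheme of Korostelev and Donoho.

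Section II states the problem and defines the classes. Section III gives the algorithm and the two theorems, and Section IV works out examples. Conclusions follow in Section V, and the proofs are collected in Section VI.

## II. Formulation of the Learning Problem

### A. Mathematical Description

#### 1. *Data and Noise*

Let $X=[0,1]^k$ and let $f$ be continuous on $X$. We observe independent, identically distributed pairs

$$(x_t,y_t),\qquad y_t=f(x_t)+d_t,\qquad t=1,\dots,n,\quad n\ge3,$$

where $x_t$ has law $P$. Write $\|g\|_A=\sup_A|g|$ and $\|g\|=\|g\|_X$. The empirical error on $A$ is $I_A(g)=\max_{x_t\in A}|y_t-g(x_t)|$, taken as zero if $A$ contains no input.

**Assumption 1.** For some $\delta>0$ we have $|d|\le\delta$ and

$$\Pr(d\ge\delta-\tau\mid x)\ge F(\tau),\qquad \Pr(d\le-\delta+\tau\mid x)\ge F(\tau)\qquad(\tau>0).$$

Here $F:[0,\infty)\to[0,1/3]$ is continuous and nondecreasing, and vanishes exactly at $0$.

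The noise may depend on $x$ and need not have mean zero. For noise independent of $x$, such an $F$ exists whenever both $\pm\delta$ lie in the support. Koulouris *et al.* also rely on this condition, in their Eq. (22).

#### 2. *Cells and Windows*

The *cells* of level $j$ are the dyadic cubes of side $2^{-j}$. They are half-open, except on the upper facets of $X$, so that they partition $X$. Let $\Pi_q$ be the polynomials of total degree at most $q$. Fix any integer $r\ge1$, and let $S_j$ consist of the functions that belong to $\Pi_r$ on each cell of level $j$. The errors $e_j=\min_{g\in S_j}\|f-g\|$ decrease to zero.

For $i\ge2$, a *window* of level $i$ is a cube made of $3^k$ cells of level $i$. We count $X$ as the only window of level 1. Two windows are *alike* if they have the same level and touch the same facets of $X$. The translation between them is parallel to those facets, so it carries every window inside the first to an alike window inside the second.

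For a cell $Q$ of level at least $i\ge2$, let $W_i(Q)$ be the window of level $i$ whose center is nearest to that of the level-$i$ cell containing $Q$. It contains every point of $X$ whose maximum-norm distance from $Q$ is less than $2^{-i}$.

### B. Prior Knowledge and Its Value

#### 1. *Local Smoothness Classes*

Write $s=q+\sigma$, with $q\ge0$ an integer and $0<\sigma\le1$. For a cube $W$ and a length $\ell$, put

$$[g]_W=\max_{|\iota|=q}\ \sup_{x\ne x'\in W}\frac{|\partial^\iota g(x)-\partial^\iota g(x')|}{|x-x'|^\sigma},\qquad |g|_{W,\ell}=\max_{|\iota|\le q}\ell^{|\iota|-s}\|\partial^\iota g\|_W .$$

A *local class of smoothness $s$* is a set

$$K=\{g\in C^q(X): N_W(g)\le1\text{ for every window }W\},$$

where $N_W$ is a seminorm on $C^q(\overline W)$ and, for some constant $L_0$:

(K1) $N_W(g)\le L_0|g|_{W,2^{-i}}$ when $W$ has level $i$.

(K2) At levels $i\ge2$, $N_W$ vanishes on $\Pi_q$, and the seminorms of alike windows correspond under translation.

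(K3) $[g]_X\le L_0$ for all $g\in K$.

Thus $K$ is described by local tests that are repeated across the input space. The tests are otherwise arbitrary, and may change from level to level.

#### 2. *The Informed Learner*

**Assumption 2.** $P$ has a continuous positive density on $X$, and $F(\tau)\sim c\tau^\alpha$ as $\tau\to0$, for some $c,\alpha>0$.

Let $\mathcal N$ be either of the following families of noise laws:

(a) All conditional laws obeying Assumption 1 with the given $\delta$ and $F$.

(b) A single law, independent of $x$, whose density $\varphi$ on $[-\delta,\delta]$ is even, positive, and Lipschitz. Here $F(\tau)=\min\{1/3,\Pr(d\ge\delta-\tau)\}$, so $\alpha=1$ and $c=\varphi(\delta)$. Uniform and truncated Gaussian noise are examples.

The *minimax error* $\rho_n$ is the infimum of the numbers $\rho$ for which some estimator $\tilde f$ satisfies $\Pr(\|\tilde f-f\|\le\rho)\ge1/2$ for every $f\in K$ and every law in $\mathcal N$. This estimator may depend on $K$, $P$, and $\mathcal N$.

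## III. Solution to the Learning Problem

### A. Sources of the Uniform Error

The following remarks motivate the algorithm; the proofs do not rely on them.

An $L^\infty$ fit is accurate wherever the noise has come close to both of its endpoints. The largest error arises in the few places where this has not happened. Such gaps must occur somewhere, but they are unlikely to occur at any location specified in advance.

A smooth function has relatively few local shapes, once translations and polynomial terms are discounted. Fix one occurrence of each shape. With high probability none of these occurrences falls in a gap, so the accurate part of the model displays every local shape of $f$. In a gap we can list the shapes that agree with the data and take their midpoint. All these shapes come from $f$, and therefore pass the tests of any local class containing $f$. The algorithm never has to identify the class.

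### B. Learning Algorithm

Let $J=\lfloor\log_2n\rfloor$, and let $w$ be the least power of two with $w\ge(\log n)^{1/(2k)}$. Put

$$\mathcal B=\{1,2^{-1},\dots,2^{-J^2}\},\qquad M=(\log n)^{r+1},\qquad \lambda(b)=150\,b\log\log(16/b).$$

On $(0,1]$ the function $\lambda$ is increasing and $\lambda(b)\ge150b$. The *spread* of a cell $Q$ at tolerance $\tau$ is the diameter, in $\|\cdot\|_Q$, of $\{p\in\Pi_r:I_Q(p)\le\tau\}$. Among several minimizers we always take the one of least coefficient norm.

**Algorithm**

*Step 1. Noise bound.* Use the first $\lfloor n/2\rfloor$ data for training and the rest for validation. For $j\le J$, let $g'_j$ minimize the training error over $S_j$, with minimum $\tau_j$. For $b\in\mathcal B$, rank the validation inputs by the training spread of their level-$j$ cells at tolerance $\tau_j+3b$, breaking ties by index. Keep the half, rounded up, with the smallest spreads, and record the largest $|y_t-g'_j(x_t)|$ among them. Let $\hat\delta$ be the smallest record over all $(j,b)$.

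*Step 2. Structural adaptation.* From now on use all the data. For each $b\in\mathcal B$, let $j_b$ be the least $j\le J$ with $\min_{S_j}I_X\le\hat\delta+2b$, or $J$ if there is none. Let $g_b$ minimize $I_X$ over $S_{j_b}$. Call a cell of level $j_b$ *settled* if its spread at tolerance $\hat\delta+8b$ is at most $68b$.

*Step 3. Repair.* Put $f_b=g_b$ on settled cells. For an unsettled cell $Q$, take $W=W_{j_b-\log_2w}(Q)$, and let $q'\le r$ be the least degree for which $\min_{\Pi_{q'}}I_W\le\hat\delta+Mb$. A *candidate* is a function on $W$ of the form

$$g=g_b(\cdot+z)+p,\qquad p\in\Pi_{q'},\qquad I_W(g)\le\hat\delta+91b,$$

where $W+z$ is a window alike to $W$ that consists of settled cells. For $x\in Q$, let $f_b(x)$ be the midpoint of $\inf g(x)$ and $\sup g(x)$ over all candidates. If these instructions do not define a bounded function on $Q$, keep $g_b$ there.

*Step 4. Selection.* Let $\hat b$ be the least $b\in\mathcal B$ such that $\|f_b-f_{b'}\|\le\lambda(b')$ for all $b'\ge b$ in $\mathcal B$. Return $\hat f=f_{\hat b}$.

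The only inputs are the data and the degree $r$.

### C. Properties of the Model

#### 1. *Does the Model Converge When the Noise Bound Is Unknown?*

Let $\nu$ be the least power of two with $\nu\ge4kr^2$. Let $\mu_j$ be the smallest $P$-mass of a cell of side $2^{-j}/\nu$.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Suppose that $b$ and $\beta=b/32$ belong to $\mathcal B$, and that $e_j\le\beta$ for some $j\le J$. Then $\|\hat f-f\|\le225\,b\log\log(16/b)$, except with probability at most*

$$2(\nu2^j)^ke^{-\lfloor n/2\rfloor\mu_jF(\beta)}+(J+1)(J^2+1)e^{-nF(\beta)/4}.$$

*(b) If $P$ has full support, then $\|\hat f-f\|\to0$ almost surely.*

*(c) Let $P$ have full support, let $G_0\subset G_1\subset\cdots$ be any finite-dimensional spaces of bounded functions, and let $\gamma>0$. Suppose $j^*$ is the least index with $\operatorname{dist}(f,G_{j^*})\le\gamma$, and that this inequality is strict. Then, almost surely for all large $n$, the first space within $\gamma$ of $\hat f$ is $G_{j^*}$, and every element $\hat g$ of it nearest to $\hat f$ satisfies $\|\hat g-f\|<\gamma$.*

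Appendix 1 contains the proof. Part (c) is the conclusion of the Wave-Net theorems with $\gamma=\varepsilon-\delta$, but the user now supplies only $\gamma$.

#### 2. *Could Prior Knowledge Have Produced a Better Model?*

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $K$ be any local class of smoothness $s\le r+1$. Then $\rho_n\asymp(\log n/n)^{s/(\alpha s+k)}$ and, for every $\eta>0$,*

$$\sup_{K,\mathcal N}\Pr\big(\|\hat f-f\|>(1+\eta)\rho_n\big)\to0,$$

$$\inf_{\tilde f}\sup_{K,\mathcal N}\Pr\big(\|\tilde f-f\|>(1-\eta)\rho_n\big)\to1.$$

*The suprema are over $f\in K$ and the noise laws in $\mathcal N$. The infimum is over all estimators.*

Appendices 2–4 contain the proof. The same $\hat f$ serves for every $K$, $P$, $\delta$, and $F$. The second limit shows that the confidence level $1/2$ in the definition of $\rho_n$ is immaterial. Choosing $r$ larger than necessary does not affect the leading constant.

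## IV. Applications of the Learning Algorithm

### A. Example 1

The Hölder ball $\{g:[g]_X\le L\}$ is a local class. For $W$ of level $i$, define $N_W$ as $L^{-1}[g]_W$ with the supremum restricted to pairs at maximum-norm distance at least $2^{-i-1}$. Every pair is then tested in some window, and (K1)–(K3) are immediate. Any other norm on the increments or on the derivatives would serve equally well.

For uniform $P$ the constant can be computed. Let $O_m=\mathbb R^m\times[0,\infty)^{k-m}$. Let $A_m$ be the infimum of $\int_{O_m}|g|^\alpha$ over compactly supported $g\in C^q(O_m)$ with $[g]_{O_m}\le1$ and $\sup|g|=1$. Appendix 4 shows that

$$\rho_n\sim L\left(\max_{1\le m\le k}\frac m{A_m}\cdot\frac{\log n}{(\alpha s+k)\,c\,(2L)^\alpha\,n}\right)^{s/(\alpha s+k)}.\tag{1}$$

If $s\le1$, a function with its peak at $x_0$ satisfies $|g(x)|\ge(1-|x-x_0|^s)_+$, and $x_0+O_m\subset O_m$. Hence

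$$A_m=2^{m-k}\int_{\mathbb R^k}(1-|x|^s)_+^\alpha\,dx,$$

and the maximum in Eq. (1) equals $2^{k-1}/A_k$. For $k\ge3$ it is attained on the boundary of $X$ and not in the interior. For Lipschitz functions of one variable and uniform noise, the algorithm attains $\sqrt{L\delta\log n/(2n)}$ without knowing $L$ or $\delta$.

### B. Example 2

Let $s$ be noninteger. Take a tensor-product, boundary-corrected orthonormal wavelet basis with more than $s$ derivatives and vanishing moments (Cohen *et al.*, 1993). Let $K$ consist of the functions whose coefficients at scale $j$, including the initial scaling coefficients, are at most $L_j2^{-j(s+k/2)}$ in modulus. The sequence $L_j$ may be any sequence lying between two positive constants.

Choose $a$ so large that the supports at scale $i+a$ have side at most $2^{-i}$, and the boundary corrections stay within $2^{-i}$ of the boundary. Let a window of level $i\ge2$ test the wavelets of scale $i+a$ supported in it, and let $X$ test the remaining coarse coefficients. Conditions (K1) and (K2) follow from the normalization, the vanishing moments, and the translation structure of the basis. Condition (K3) is the standard fact that this coefficient decay bounds the Hölder norm.

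Theorem 2 therefore holds for all these wavelet bases simultaneously, although the algorithm uses none of them.

### C. Example 3

Let $s$ be an integer and $D$ a homogeneous differential operator of order $s$ with constant coefficients, such as the Laplacian for $s=2$. Suppose that a physical balance gives $|Df|\le1$ in the sense of distributions, in addition to $[f]_X\le L$.

This is again a local class. At each level $i\ge2$, add the test $|D(g*\kappa_i)|\le1$, where $\kappa_i$ is a fixed mollifier scaled to radius $2^{-i}$, at the points where the convolution uses only values in $\overline W$. The algorithm thus obtains the full first-order minimax benefit of a constraint that it was never given.

## V. Conclusions

The analysis supports the following points:

(a) Threshold-driven structural adaptation can be carried out without knowing the noise bound, and with a finite-sample guarantee for every continuous function.

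(b) After the repair step, the $L^\infty$ error is asymptotically minimax, including its constant, on every local class of smoothness at most $r+1$.

(c) The loss of efficiency under adaptation that is known for Gaussian noise does not occur here.

Theorem 2 is asymptotic, and its proof gives very slow convergence of the ratio to one. We make no claim about performance on small samples. For $\alpha\ne1$, optimality refers to the whole noise family (a); a learner who knows one particular noise law may do better. Dependent data, such as arise in closed-loop operation, are not treated.

## VI. Appendices

### A. Appendix 1

Divide a cube $Q$ into $\nu^k$ equal subcubes. Call $Q$ *$\beta$-full* if each subcube contains an input with $d_t\ge\delta-\beta$ and an input with $d_t\le-\delta+\beta$. Fullness for the training data implies fullness for all the data. If all cells of one level are $\beta$-full, so are all cells and windows of that level or a coarser one.

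**Lemma 1.** *If $Q$ is $\beta$-full, $p\in\Pi_r$, $a$ is real, and $|d_t-p(x_t)|\le\delta+a$ for all $x_t\in Q$, then $\|p\|_Q\le2(a+\beta)$.*

*Proof.* On a cube of side $\ell$, Markov's polynomial inequality bounds each first partial derivative of $p$ by $2r^2\|p\|_Q/\ell$. Hence $p$ oscillates by at most $\|p\|_Q/2$ on each subcube. On some subcube we therefore have $p\ge\|p\|_Q/2$ throughout, or $p\le-\|p\|_Q/2$ throughout. In the first case, an input there with $d_t\le-\delta+\beta$ gives $\|p\|_Q/2+\delta-\beta\le\delta+a$. The second case is symmetric. ∎

In particular, on a $\beta$-full cube and for $p,p_0\in\Pi_r$,

$$I_Q(p)\le\delta+a,\quad\|f-p_0\|_Q\le e\quad\Longrightarrow\quad\|p-p_0\|_Q\le2(a+e+\beta).\tag{2}$$

**Lemma 2.** *Let $\beta\in\mathcal B$. Then $\Pr(\hat\delta<\delta-\beta)\le(J+1)(J^2+1)e^{-nF(\beta)/4}$. Moreover, suppose that $j\le J$, that $e_j\le\beta$, and that at least half of the validation inputs lie in level-$j$ cells that are $\beta$-full for the training data. Then $\hat\delta\le\delta+25\beta$.*

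*Proof.* Condition on the training data and the validation inputs. For each pair in Step 1, this fixes the predictions and the retained indices, of which there are at least $n/4$. Whatever the sign of the prediction error, each retained residual has modulus at least $\delta-\beta$ with probability at least $F(\beta)$, independently of the others. A union bound proves the first claim.

For the second, consider the pair $(j,\beta)$, and let $p_0$ be a best approximation of $f$ on each cell. Clearly $\tau_j\le\delta+\beta$. Equation (2) on one full cell gives $\tau_j\ge\delta-2\beta$. The tolerance $\tau_j+3\beta$ thus lies in $[\delta+\beta,\delta+4\beta]$, and on every cell it admits both $p_0$ and $g'_j$.

By Eq. (2), full cells have spread at most $24\beta$. The cells of all retained inputs therefore have spread at most $24\beta$, and on them $|g'_j-f|\le25\beta$. ∎

We use the following classical consequence of Helly's theorem (see Rivlin and Shapiro, 1961). The error of best uniform approximation of a continuous function on a compact set, from a $D$-dimensional space of continuous functions, equals the error of best approximation on some subset of at most $D+1$ points.

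Fix $j_0\le J$ with $e_{j_0}\le\beta$. For each $j\le j_0$, choose a cell $Q_j$ of level $j$ on which the best approximation error is $e_j$, and choose such points in its closure. For each point choose a level-$j_0$ cell inside $Q_j$ whose closure contains it. These are the *witness cells*. They do not depend on the data, and there are at most $(J+1)(\dim\Pi_r+1)$ of them.

**Lemma 3.** *Suppose that the witness cells are $\beta$-full, that $b\in\mathcal B$ with $b\ge32\beta$, and that $|\hat\delta-\delta|\le b$. Then:*

*(a) $j_b\le j$ whenever $j\le J$ and $e_j\le b$. In particular $j_b\le j_0$.*

*(b) $e_{j_b}\le7b$.*

*(c) $|g_b-f|\le75b$ on settled cells.*

*(d) Every $\beta$-full cell of level $j_b$ is settled.*

*Proof.* If $e_j\le b$, then $\min_{S_j}I_X\le\delta+b\le\hat\delta+2b$. This proves (a), and shows that $I_X(g_b)\le\hat\delta+2b\le\delta+3b$.

On each witness cell, Eq. (2) gives $|g_b-f|\le2(3b+2\beta)+\beta\le7b$. The polynomial representing $g_b$ on $Q_{j_b}$ is therefore within $7b$ of $f$ at the chosen points, which proves (b).

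On a cell of level $j_b$, the tolerance $\hat\delta+8b$ now admits both $g_b$ and a best approximation $p_0$ of $f$. This gives (c). If the cell is full, Eq. (2) places every admitted polynomial within $2(9b+7b+\beta)\le34b$ of $p_0$, which gives (d). ∎

*Proof of Theorem 1.* Outside an event of the stated probability, all cells of level $j$ are $\beta$-full for the training data and $\hat\delta\ge\delta-\beta$. Lemma 2 then gives $|\hat\delta-\delta|\le b$.

Apply Lemma 3 with $j_0=j$. For every $b'\ge b$ all cells are settled, and $\|f_{b'}-f\|\le75b'$. Hence $\|f_b-f_{b'}\|\le\lambda(b')$, so $\hat b\le b$. It follows that $\|\hat f-f\|\le\lambda(b)+75b$, which proves (a).

For fixed $b$ and $j$, the failure probabilities are summable in $n$ when $\mu_j>0$. Since $e_j\to0$, the Borel–Cantelli lemma gives (b).

For (c), the distances from $\hat f$ to $G_0,\dots,G_{j^*}$ converge to those from $f$. Also $\|\hat g-f\|\le\operatorname{dist}(f,G_{j^*})+2\|\hat f-f\|$. ∎

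### B. Appendix 2

From now on the hypotheses of Theorem 2 are in force, $0<\eta<1$, and $n$ is large. Put

$$h=(\log n/n)^{1/(\alpha s+k)},\qquad\text{so that}\qquad nh^{\alpha s+k}=\log n\sim(\alpha s+k)\log(1/h).$$

Constants may depend on $K,P,F,r,k$. They never depend on $n$, on $f\in K$, or on the choice of law in $\mathcal N$. They do not depend on the parameter $R$ below unless we say so.

For small $\beta$, Assumption 2 gives

$$\Pr(\text{a given level-}j\text{ cell is not }\beta\text{-full for the training data})\le2\nu^k\exp(-c_0n2^{-jk}\beta^\alpha).\tag{3}$$

By Taylor's theorem, a function with $[g]\le L_0$ is within $C_0\ell^s$ of $\Pi_q\subset\Pi_r$ on any cube of side $\ell$. For a window $U$ of level $i'$, conditions (K1) and (K2) give

$$N_U(g)\le C[g]_U\quad(i'\ge2),\qquad N_U(g)\le L_0(2^{i'}h)^\sigma|g|_{U,h}\quad(2^{-i'}\ge h).\tag{4}$$

The first inequality follows by subtracting a Taylor polynomial.

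**Lemma 4.** *Let $V$ be a cube of side at least $h$ and let $[g]_V\le L_0$. If $\|g\|_V\le Ah^s$, or if $\int_V|g|^\alpha\le Ah^{\alpha s+k}$, then*

$$|g|_{V,h}\le C(A),\qquad|g(x)-g(x')|\le C(A)\,h^s(|x-x'|/h)^{\min(s,1)}\quad(x,x'\in V).$$

*Proof.* On a cube $U\subset V$ of side $h$, a Taylor polynomial $p$ satisfies $|g-p|_{U,h}\le C$. In either case, $\int_U|p|^\alpha\le C(A)h^{\alpha s+k}$.

Rescale $U$ to the unit cube. The functional $(\int|p|^\alpha)^{1/\alpha}$ is continuous, homogeneous, and positive away from zero on $\Pi_q$, so it dominates a multiple of any norm. This proves the first bound. The second follows from the gradient bound if $q\ge1$, and from $[g]_V\le L_0$ if $q=0$. ∎

Fix $R\ge64$ and define the level $i$ by $Rh\le2^{-i}<2Rh$. For a cell $Q$ of level $i$, let $Q^*$ be the intersection of $X$ with the closed concentric cube of twice the side. Let $m(Q)$ be the number of coordinates in which $W_i(Q)$ touches neither facet of $X$.

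A *bump on $Q$* is a function $v\in K$ that vanishes outside $Q^*$. Define

$$T(v)=nc\int|2v|^\alpha\,dP,$$

$$\psi_R=\sup\big\{\|v\|:\ v\text{ is a bump on some }Q,\ m(Q)\ge1,\ T(v)\le m(Q)\log(1/h)\big\}.$$

Then

$$c_1h^s\le\psi_R\le C_1h^s.\tag{5}$$

The upper bound is Lemma 4. For the lower bound, place a fixed smooth profile of width $h$ and height $c_1h^s$ in a central cell. For small $c_1$ it meets the constraint on $T$, and it belongs to $K$ by Eq. (4).

Let $\chi_Q:X\to[0,1]$ equal 1 on $Q$ and vanish outside $Q^*$; we obtain it by scaling one fixed smooth function. Call $u\in C^q(\overline V)$ *admissible on* a window $V$ if $[u]_V\le L_0$ and $N_U(u)\le1$ for all windows $U\subset V$.

**Lemma 5.** *Given $A$ and $\eta$, the following hold for every sufficiently large $R$, with $V=W_i(Q)$.*

*(a) If $u$ is admissible on $V$ and $\|u\|_V\le Ah^s$, then $\chi_Qu/(1+\eta)$ is a bump on $Q$.*

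*(b) Let $v$ be a bump on $Q$ with $\|v\|\le Ah^s$. Let $V+z$, $z\in Z$, be disjoint windows alike to $V$. Put $v_z=v(\cdot-z)$ on $V+z$, and $v_z=0$ elsewhere. Then $\sum_z\omega_zv_z\in K$ for all signs $\omega_z$.*

*Proof.* (a) Lemma 4 and the Leibniz rule give $|\chi_Qu|_{X,h}\le C(A)$. Let $U$ be a window of level $i'$. If $2^{-i'}>\sqrt R\,h$, Eq. (4) gives $N_U(\chi_Qu)\le C(A)R^{-\sigma/2}\le1$.

Otherwise, either $\chi_Qu$ vanishes on $\overline U$, or $U\subset V$. In the latter case fix $x_0\in U$. Measure lengths in units of $h$, and values of $u$ in units of $h^s$. On $U$, the function $u$ then has full Hölder norm at most $C(A)$, while $\chi_Q-\chi_Q(x_0)$ has $C^{q+1}$ norm at most $CR^{-1/2}$. By the Leibniz rule and Eq. (4),

$$N_U(\chi_Qu)\le\chi_Q(x_0)N_U(u)+C\big[(\chi_Q-\chi_Q(x_0))u\big]_U\le1+C(A)R^{-1/2}\le1+\eta.$$

(b) The function $v$ vanishes near every side of $V$ that is not on the boundary of $X$. Hence the sum $g$ belongs to $C^q(X)$, and $|g|_{X,h}\le C(A)$. For windows $U$ of level at most $i+2$, Eq. (4) gives $N_U(g)\le C(A)R^{-\sigma}\le1$.

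A finer window whose closure meets $Q^*+z$ lies in $V+z$. For such a window, (K2) gives $N_U(g)=N_{U-z}(v)\le1$. On all remaining windows $g$ vanishes. ∎

**Lemma 6.** *For every sufficiently large $R$ there is a constant $C_{R,\eta}$ such that the following holds with probability tending to one. For every cell $Q$ of level $i$, every $a\ge0$, and every $u$ admissible on $V=W_i(Q)$,*

$$\max_{x_t\in V}|d_t-2u(x_t)|\le\delta+a\quad\Longrightarrow\quad\|u\|_Q\le(1+\eta)^2\psi_R+C_{R,\eta}\,a.$$

*Proof.* Since $|d_t|\le\delta$, multiplying $u$ by $\theta\in[0,1]$ replaces $a$ by $\theta a$, and it preserves admissibility. By Eq. (5), it therefore suffices to find $\zeta=\zeta(R,\eta)\in(0,1]$ such that $a\le\zeta h^s$ implies $\|u\|_Q\le(1+\eta)^2\psi_R$. We proceed in three steps.

(a) *Reduction to bumps.* By Eq. (3), for a large constant $C$, all cells with side in $[h,2h)$ are $Ch^s$-full with probability tending to one. Apply Lemma 1 to a Taylor polynomial of $2u$ on each such cell in $V$. This gives $\|u\|_V\le C_2h^s$, with $C_2$ independent of $R$ and $\zeta$.

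Take $R$ large enough for Lemma 5 with $A=C_2$. If $\|u\|_Q>(1+\eta)^2\psi_R$, then $v=\chi_Qu/(1+\eta)$ is a bump on $Q$ satisfying

$$(1+\eta)\psi_R<\|v\|\le C_2h^s,\tag{6}$$

$$|d_t-2v(x_t)|\le\delta+\zeta h^s\quad\text{for all }t.\tag{7}$$

(b) *A lower bound on $T$.* There is $\kappa=\kappa(\eta)>0$ such that every bump satisfying Eq. (6) has

$$T(v)\ge(m(Q)+2\kappa)\log(1/h).$$

If $m(Q)\ge1$, the definition of $\psi_R$, applied to $v/(1+\eta)$, gives $T(v)>(1+\eta)^\alpha m(Q)\log(1/h)$. If $m(Q)=0$, Eq. (5) and Lemma 4 show that $|v|\ge c_1h^s/2$ on a set of volume at least a constant times $h^k$. Either bound suffices.

(c) *The union bound.* By Lemma 4, we can divide $Q^*$ into equal cubes on each of which every such $2v$ oscillates by at most $\zeta h^s$. Their number depends on $R$ and $\zeta$ but not on $n$. On each of these cubes put

$$\theta=\zeta h^s\big(\lfloor\min|2v|/(\zeta h^s)\rfloor-2\big)_+ .$$

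Then $0\le|2v|-\theta\le4\zeta h^s$. On a cube where $\theta>0$, the sign of $v$ is constant and $|2v|\ge\theta+2\zeta h^s$.

The volume of $Q^*$ is at most $(4Rh)^k$, and $|v|\le C_2h^s$. Uniform continuity of $\tau^\alpha$ on bounded intervals and Assumption 2 therefore give, for small $\zeta$ and large $n$,

$$n\int_{Q^*}F(\theta)\,dP\ge(m(Q)+\kappa)\log(1/h).$$

A datum with $\theta(x_t)>0$ and $-d_t\operatorname{sign}v(x_t)\ge\delta-\theta(x_t)$ contradicts Eq. (7). For a fixed signed step function arising in this way, the probability that there is no such datum is at most $h^{m(Q)+\kappa}$.

The number of these step functions for each $Q$ is bounded independently of $n$, and there are $O(h^{-m})$ cells with $m(Q)=m$. The probability that any bump satisfies both Eqs. (6) and (7) is thus $O(h^\kappa)$. ∎

### C. Appendix 3

We prove that, for every sufficiently large $R$,

$$\sup_{K,\mathcal N}\Pr\big(\|\hat f-f\|>(1+\eta)^3\psi_R\big)\to0.\tag{8}$$

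(a) *Scales.* Let $\Lambda=\log\log n$; note that $w$ eventually exceeds every fixed power of $\Lambda$. Choose $\beta\in\mathcal B$ with $h^s\Lambda^{-2}\le\beta<2h^s\Lambda^{-2}$, and put $b_0=32\beta$.

Let $j_0$ be the least level with $C_02^{-j_0s}\le\beta$. Then $j_0\le J$, $e_{j_0}\le\beta$, and $2^{-j_0}\asymp h\Lambda^{-2/s}$. Define $j_1$ by $h\Lambda^{3\alpha/k}\le2^{-j_1}<2h\Lambda^{3\alpha/k}$.

By Eq. (3), a given cell of level at most $j_0$ fails to be $\beta$-full for the training data with probability at most

$$\exp\big(-(\log n)^{3/4}\big).\tag{9}$$

For each of the at most $n$ cells of level $j_1$, this probability is at most $2\nu^k\exp(-c_0\Lambda^\alpha\log n)$.

(b) *Representative windows.* Fix a level $j\le j_0$ with $w2^{-j}\le1/4$, a value $b\in\mathcal B$ with $e_j\le7b$, a degree $q'\le r$, and an equivalence class of alike windows of level $j-\log_2w$. Let $\mathcal W$ consist of those windows $W$ in the class on which $f$ is within $5Mb$ of some $p_W\in\Pi_{q'}$. Fix these polynomials and a best approximation $f^j\in S_j$ of $f$.

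Translate the functions $(f^j-p_W)|_W$ to a common position. They lie in a ball of radius $(5M+7)b$ in a space of dimension $D=(3w)^k\dim\Pi_r=O(\sqrt{\log n})$. By comparison of volumes, a maximal $b$-separated subfamily has at most $(10M+15)^D$ members. Call the corresponding windows *representatives*.

Every $W\in\mathcal W$ then has a representative $W+z$ for which $p=p_W-p_{W+z}(\cdot+z)\in\Pi_{q'}$ satisfies

$$\|f-f(\cdot+z)-p\|_W\le15b.\tag{10}$$

Mark the level-$j$ cells of all representatives, for all the choices above. The marked cells do not depend on the data. Their number is $\exp(O(\Lambda\sqrt{\log n}))$.

(c) *The good event.* By the bounds in (a), the following statements hold together with probability tending to one:

1. All marked cells and all witness cells are $\beta$-full.
2. All cells of level at most $j_1$ are $\beta$-full.
3. $|\hat\delta-\delta|\le b_0$.
4. The conclusion of Lemma 6 holds.

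For the third statement, a validation input is independent of the training data. It therefore falls in a level-$j_0$ cell that is not full for those data with probability at most (9). Markov's inequality and Lemma 2 now apply. We work on this event from here on.

(d) *The error of $f_b$.* Let $b\in\mathcal B$ with $b\ge b_0$. If all cells are settled, Lemma 3 gives $\|f_b-f\|\le75b$.

Suppose instead that $Q$ is unsettled. Lemma 3 then gives $j_1<j_b\le j_0$ and

$$b<e_{j_1}\le h^s\Lambda^{O(1)}.\tag{11}$$

The window $W$ of Step 3 has side between $wh\Lambda^{-O(1)}$ and $wh\Lambda^{O(1)}$. Its level therefore lies between 2 and $j_1$, and it is $\beta$-full.

A Taylor polynomial $p_0\in\Pi_q$ satisfies $\|f-p_0\|_W\le w^sh^s\Lambda^{O(1)}\le(M-1)b$. Hence $I_W(p_0)\le\hat\delta+Mb$, and the degree chosen in Step 3 satisfies $q'\le q$.

Take $p\in\Pi_{q'}$ with $I_W(p)\le\hat\delta+Mb$. Equation (2) gives $\|p-p_0\|_W\le4Mb+2\beta$, so $\|f-p\|_W\le5Mb$. Since $e_{j_b}\le7b$, the window $W$ belongs to one of the families $\mathcal W$. The cells of its representative are full, and hence settled. By Eq. (10) and Lemma 3(c), some function $g^0$ of the form allowed in Step 3 satisfies

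$$\|g^0-f\|_W\le90b.\tag{12}$$

It is a candidate, because $I_W(g^0)\le\delta+90b\le\hat\delta+91b$.

Now let $g=g_b(\cdot+z)+p$ be any candidate, and put

$$u=\tfrac12\big(f(\cdot+z)+p-f\big)\quad\text{on }W.$$

Since $f\in K$ and $p\in\Pi_q$, conditions (K2) and (K3) show that $u$ is admissible on $W$. Lemma 3(c) gives $\|g-f-2u\|_W\le75b$. Consequently $|d_t-2u(x_t)|\le\delta+167b$ for all $x_t\in W$.

For $x\in Q$, let $Q'$ be the level-$i$ cell containing $x$. Since $w2^{-j_b}/h\to\infty$, we have $W_i(Q')\subset W$. Lemma 6 yields

$$|g(x)-f(x)|\le E:=2(1+\eta)^2\psi_R+(334C_{R,\eta}+75)b.$$

By Eq. (12), the supremum of $g(x)-f(x)$ over candidates lies in $[-90b,E]$, and the infimum lies in $[-E,90b]$. Their midpoint has modulus at most $E/2+45b$. Thus, whether or not all cells are settled,

$$\|f_b-f\|\le(1+\eta)^2\psi_R+C'_{R,\eta}\,b\qquad(b\ge b_0).\tag{13}$$

(e) *The selected value.* Choose $b_1\in\mathcal B$ with $h^s\Lambda^{-1/2}\le b_1<2h^s\Lambda^{-1/2}$. We claim that $\|f_b-f\|\le\lambda(b)/2$ for every $b\ge b_1$.

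If all cells are settled, this follows from $75b\le\lambda(b)/2$. Otherwise Eq. (13) bounds the error by $O(b\sqrt\Lambda)$, while Eq. (11) gives $\log\log(16/b)\ge\Lambda/2$. This proves the claim. As $\lambda$ is increasing, it follows that $\hat b\le b_1$.

If $\hat b\ge b_0$, apply Eq. (13) at $\hat b$. If $\hat b<b_0$, apply it at $b_0$ and use $\|\hat f-f_{b_0}\|\le\lambda(b_0)=O(h^s/\Lambda)$. In both cases

$$\|\hat f-f\|\le(1+\eta)^2\psi_R+o(h^s).$$

Together with Eq. (5), this proves Eq. (8). ∎

### D. Appendix 4

We prove that, for every sufficiently large $R$,

$$\inf_{\tilde f}\sup_{K,\mathcal N}\Pr\big(\|\tilde f-f\|>(1-\eta)^2\psi_R\big)\to1.\tag{14}$$

(a) *The functions.* Multiply a nearly extremal bump by $1-\eta$. This gives a bump $v$ on a cell $Q$, with $m=m(Q)\ge1$, such that

$$(1-\eta)^2\psi_R<\|v\|\le C_1h^s,\qquad T(v)\le(1-\eta)^\alpha m\log(1/h).$$

Translate $W_i(Q)$ in its $m$ free coordinates by multiples of $3\cdot2^{-i}$ of size at most $1/\log n$, retaining the windows alike to it. This produces $h^{-m+o(1)}$ disjoint windows. By Lemma 5(b), all the functions $f_\omega=\sum_z\omega_zv_z$ belong to $K$. Continuity and positivity of the density of $P$ give $T(v_z)=(1+o(1))T(v)$, uniformly in $z$.

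Put $\Sigma_z=\sum_tF(2|v_z(x_t)|)$. Its mean is $(1+o(1))T(v)$, and its variance is at most its mean. Choose $\kappa>0$ with $(1-\eta)^\alpha<1-3\kappa$. Call $z$ *good* if $\Sigma_z\le(1-2\kappa)m\log(1/h)$.

By Chebyshev's inequality, each $z$ is good with probability $1-O(1/\log n)$. By Markov's inequality, at least half of them are good with probability tending to one.

(b) *The noise.* Condition on the inputs. Let $\pi_z$ be the overlap, that is, one minus the total variation distance, of the laws of the outputs in window $z$ under $\omega_z=1$ and $\omega_z=-1$. We show that the noise can be chosen in $\mathcal N$ so that, for good $z$,

$$\pi_z\ge\exp\big(-(1+o(1))\Sigma_z-o(1)\big)\ge h^{(1-\kappa)m}.\tag{15}$$

For family (a), consider a point where $f_\omega(x)=\theta\ge0$. Give the variable $\tau=\delta-d$ the measure $dF$ on $(0,2\theta]$. Divide the remaining mass equally between $d=-\delta$ and $d=\delta-2\theta$. For $\theta<0$ use the mirror image.

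Each atom has mass at least $1/3$, so Assumption 1 holds. Under both $\theta$ and $-\theta$, the atoms give the outputs $y=\pm(\delta-|\theta|)$. Hence $\pi_z\ge\prod_t\big(1-F(2|v_z(x_t)|)\big)$, which gives Eq. (15).

For family (b), write $\theta_t=v_z(x_t)$, and let $p_+$ and $p_-$ be the two joint densities. On the common support, the geometric and arithmetic means of $\varphi(y-\theta)$ and $\varphi(y+\theta)$ differ by $O(\theta^2)$. Therefore

$$H:=\int\sqrt{p_+p_-}=\prod_t\big(1-F(2|\theta_t|)-O(\theta_t^2)\big)=e^{-(1+o(1))\Sigma_z}.$$

Under the density $\sqrt{p_+p_-}/H$, the variable $Y=\log(p_+/p_-)$ is a sum of independent symmetric terms of sizes $O(|\theta_t|)$. For good $z$ it follows that $EY^2=O(h^s\Sigma_z)=o(1)$. Jensen's inequality gives $\pi_z=H\,Ee^{-|Y|/2}\ge He^{-o(1)}$, and Eq. (15) follows again.

(c) *Recovering the signs.* Let the $\omega_z$ be independent fair signs. Given the inputs, the windows are independent testing problems. Any rule therefore recovers all the signs with probability at most $\prod_z(1-\pi_z/2)$. When half of the $z$ are good, this is at most $\exp(-h^{-\kappa m+o(1)})$, which tends to zero.

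An estimate with $\|\tilde f-f_\omega\|<\|v\|$ reveals every sign through its value at the peak of $|v_z|$. This proves Eq. (14).

(d) *Proof of Theorem 2.* Equations (8) and (14) show that, for every sufficiently large $R$ and all large $n$,

$$(1-\eta)^2\psi_R\le\rho_n\le(1+\eta)^3\psi_R.\tag{16}$$

Equation (5) gives the order of $\rho_n$. Substituting Eq. (16) into Eqs. (8) and (14) gives the two limits, because $\eta$ is arbitrary. ∎

(e) *Proof of Eq. (1).* Let $K$ be the Hölder ball and let $P$ be uniform. After reflections, a translation, and extension by zero, a bump $v$ with $m(Q)=m$ becomes a compactly supported function on $O_m$ with the same Hölder seminorm. If $\|v\|=L\ell^s$, rescaling by $\ell$ gives

$$T(v)\ge nc(2L)^\alpha\ell^{\alpha s+k}A_m.$$

Conversely, take any function allowed in the definition of $A_m$, and rescale it to width $\ell$ and height $L\ell^s$, with $\ell$ chosen so that $T=m\log(1/h)$. Then $\ell$ is of order $h$. Once $R$ is large, the rescaled function fits as a bump near the middle of an $m$-dimensional face of $X$. In view of Eq. (5), this also shows that $A_m>0$.

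The ratio of $\psi_R$ to the right side of Eq. (1) therefore has upper limit at most 1 as $n\to\infty$, and its lower limit tends to 1 as $R\to\infty$. Equation (16) completes the proof. ∎
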